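# The Optimal Order of Line Search Methods for Minimising Functions with Hölder Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Most methods for minimising a function $F$ of $n$ variables, whose gradient $f$ is available, take the form

$$x_{k+1}=x_k+p_kt_k, \tag{1.1}$$

where $p_k$ is a direction and the scalar $t_k$ is found by examining $F$ along it. Within this framework Broyden [4] introduced the one-parameter family of quasi-Newton methods that contains the Davidon–Fletcher–Powell (DFP) method and the later BFGS method. He hoped that the parameter could be used to improve the algorithm. He also noted that a correction need not be a linear combination of the residuals, and that the symmetry of the Jacobian and the values of $F$ are both available to be exploited. We ask how much can be gained by all such devices together.

Much is known about the family itself. With exact line searches its members generate the same points [7], converge superlinearly on smooth uniformly convex functions [11], and are $n$-step quadratically convergent [5]. For a Lipschitz continuous Hessian, finer estimates were obtained by Schuller [13] and Ritter [12]. The latter showed, under an assumption on the iterates, that the distance to the minimiser $x^*$ satisfies

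$$|x_{k+1}-x^*|=O(|x_k-x^*|\,|x_{k-n+1}-x^*|). \tag{1.2}$$

Without such an assumption (1.2) can fail [14], and the Q-order can be one [9]. Kumada, Marumo and Takeda [8] recently obtained an analogue of (1.2) unconditionally, but their method needs exact generalised eigenvectors of the Hessian at every step. Limits that bind every algorithm are known for a single equation [3], [6], and Brent [2] compared the efficiencies of particular methods for systems. I know of no earlier determination of the best order attainable by the methods (1.1).

That order is found here for every $n\ge2$, for uniformly convex functions whose Hessian is Hölder continuous with exponent $\alpha\le1$. Suppose that a method is given the gradient at each iterate and the whole of $F$ on every line that it searches, and may use this information in any way. Then its best possible worst-case R-order is the root $\omega>1$ of

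$$\omega^n=\omega^{n-1}+\alpha .$$

For $\alpha=1$ this is the order implied by (1.2). If the gradient is also given along the lines, the answer is the same with $n-1$ in place of $n$. In both cases the order is attained by the updates lying between DFP and BFGS, provided the direction is slightly deflected. For Hessians near the unit matrix and starting points near the minimiser, we obtain the exact exponent of the best possible error after every number of steps.

We then show that the limit does not depend on fitting the function to the method. There is a family of random functions, each with a starting point near its minimiser, on which no method can exceed it, even one that uses random numbers. On the same functions, with probability tending to one, Broyden's *unmodified* family with exact searches attains the optimal exponent at every iteration, among methods that see gradients only at their iterates.

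**2. Line Search Methods.** Throughout, $n\ge2$ and $0<\alpha\le1$. Norms are Euclidean or spectral, $A(x)$ is the Hessian of $F$, and $f_k=f(x_k)$. The letters $C$ and $c$ denote positive constants that depend only on $n$ and $\alpha$ unless otherwise stated. A number $\eta\le1/10$, depending only on $n$, is fixed in Section 4. For $0<\delta\le1$ let $\mathcal F(\delta)$ be the set of $C^2$ functions on $\mathbf R^n$ for which

$$\|A(x)-I\|\le\eta,\qquad \|A(x)-A(x')\|\le|x-x'|^\alpha,\qquad |f(0)|\le\delta \tag{2.1}$$

for all $x,x'$. The iteration starts at $x_0=0$.

Let $L_k$ be the line through $x_k$ in the direction $p_k\neq0$. For a method of the *first kind*, the *record* at step $k$ consists of $F$ and $f$ at $x_0,\dots,x_k$, together with the restriction of $F$ to $L_0,\dots,L_{k-1}$. The direction $p_k$ is an arbitrary function of the record, and $t_k$ is an arbitrary function of the record and of $F$ on $L_k$. A method of the *second kind* is given, in addition, the restriction of $f$ to each of these lines. The methods are deterministic until Section 5.

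Put $m=n$ for the first kind and $m=n-1$ for the second, and define

$$T_0=\dots=T_{n-1}=1,\qquad T_k=T_{k-1}+\alpha T_{k-m}\quad(k\ge n). \tag{2.2}$$

If $\omega>1$ is the root of $\omega^m=\omega^{m-1}+\alpha$, induction gives $c\omega^k\le T_k\le C\omega^k$. The R-order of a convergent sequence is $\liminf_k(\log 1/|x_k-x^*|)^{1/k}$.

LEMMA 1. *Let $k_0\ge n$, and suppose that $b_k\le b_{k-1}+\alpha b_{k-m}+d_k$ for $k\ge k_0$, where $d_k\ge0$. Then*

$$b_k/T_k\le\max_{j<k_0}b_j/T_j+\sum_{k_0\le j\le k}d_j/T_j .$$

*Proof.* By (2.2), $b_k/T_k$ exceeds a convex combination of $b_{k-1}/T_{k-1}$ and $b_{k-m}/T_{k-m}$ by at most $d_k/T_k$. The result follows by induction.

We shall use this with $d_j$ proportional to $j$, so that the sum is bounded.

Consecutive lines $L_j$ intersect, so any $n-1$ consecutive lines lie in a hyperplane. For $k\ge1$ choose, by some fixed measurable rule, a hyperplane $\Pi_k$ that contains $L_j$ for $\max(0,k-n+1)\le j\le k-1$. Let $\Pi_0$ be the hyperplane through $0$ normal to the first coordinate vector $e$. Then $x_k\in\Pi_k$ for all $k$. Write $\ell_k(x)$ for the signed distance from $x$ to $\Pi_k$, and $\nu_k$ for its gradient. The record at step $k$ determines $\Pi_0,\dots,\Pi_{k+1}$.

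All our lower bounds come from the following observation.

LEMMA 2. *Let $\chi$ be a smooth function. Suppose either that $k<n-1$, or that the support of $\chi$ misses $\Pi_0,\dots,\Pi_{k+1-m}$. Then adding a multiple of*

$$h=\chi\,\ell_k\ell_{k+1}$$

*to $F$ does not alter the record at step $k$.*

*Proof.* The points $x_j$ and lines $L_j$ of the record with $j\ge k-n+2$ lie in $\Pi_k\cap\Pi_{k+1}$, where both $h$ and its gradient vanish. If $k<n-1$ there are no others.

Otherwise, $L_{k-n+1}$ lies in $\Pi_k$, so $h$ vanishes on it. For the first kind there remain the points $x_j$ with $j\le k-n+1$ and the lines $L_j$ with $j\le k-n$. For the second kind there remain the lines $L_j$ with $j\le k-n+1$. Since $x_j\in\Pi_j$ and $L_j\subset\Pi_{j+1}$, all these lie in $\Pi_0\cup\dots\cup\Pi_{k+1-m}$, near which $h$ vanishes identically. The method therefore receives the same information, and makes the same choices, at every stage up to the choice of $p_k$.

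**3. The Limit to Convergence.** We construct the function as the calculation proceeds, in the manner of [3] and [10]. At each step Lemma 2 is used to move the minimiser off the newest hyperplane.

THEOREM 1. *For every method of either kind and every $\delta\le1$ there is an $F\in\mathcal F(\delta)$ such that*

$$|x_k-x^*|\ge(c\delta)^{T_k},\qquad k=0,1,2,\dots.$$

*In particular the R-order of the method on $F$ is at most $\omega$.*

*Proof.* Let $c_0\le1/20$ be a small constant, and define

$$a_0=\delta/2,\qquad a_{k+1}=c_0\eta2^{-k}R_k^\alpha a_k, \tag{3.1}$$

where $R_k=1$ for $k<n-1$ and $R_k=a_{k+1-m}$ otherwise. Then $a_k\le R_k\le1$ and $a_{k+1}\le a_k/20$.

We construct functions $F_k\in\mathcal F(\delta)$, beginning with $F_0=\frac12|x-\delta e|^2$, whose minimisers $z_k$ satisfy

$$|\ell_k(z_k)|\ge2a_k,\qquad |z_k-z_{k-1}|\le8a_k\quad(\text{the latter for }k\ge1). \tag{3.2}$$

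These inequalities imply that

$$|\ell_j(z_k)|\ge a_j,\qquad j\le k. \tag{3.3}$$

Given $F_k$, run the method on it until $p_k$ has been chosen. If $|\ell_{k+1}(z_k)|\ge2a_{k+1}$, put $h_k=0$. Otherwise take a fixed smooth function $\chi$, supported in the open unit ball and equal to one near the origin, and put

$$h_k(x)=6a_{k+1}\,\chi\Big(\frac{x-z_k}{R_k}\Big)\frac{\ell_k(x)}{\ell_k(z_k)}\,\ell_{k+1}(x).$$

Let $F_{k+1}=F_k+h_k$. By (3.3) and Lemma 2 the record at step $k$ is unchanged.

On the support of $h_k$ we have $|\ell_k(x)/\ell_k(z_k)|\le2R_k/a_k$ and $|\ell_{k+1}(x)|\le2R_k$. Hence its derivatives of order $i\le3$ are bounded by $C(a_{k+1}/a_k)R_k^{2-i}$. By (3.1), both the norm of its Hessian and the Hölder constant of its Hessian are at most $Cc_0\eta2^{-k}$. If $c_0$ is small these bounds sum to at most $\eta$. Thus every $F_k$ belongs to $\mathcal F(\delta)$, as does their limit $F$ in $C^2$.

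If $h_k=0$ then (3.2) clearly holds for $k+1$. If not, then

$$\operatorname{grad}h_k(z_k)=6a_{k+1}(\nu_{k+1}+v),\qquad |v|\le2a_{k+1}/a_k\le1/10 .$$

Now $z_{k+1}-z_k=-\bar A^{-1}\operatorname{grad}h_k(z_k)$, where $\bar A$ is an average of Hessians of $F_{k+1}$. Therefore $z_{k+1}-z_k=-6a_{k+1}(\nu_{k+1}+v')$ with $|v'|\le1/4$. This gives $|z_{k+1}-z_k|\le8a_{k+1}$ and $|\ell_{k+1}(z_{k+1})|\ge(4.5-2)a_{k+1}$, establishing (3.2).

No $h_j$ with $j\ge k$ alters the record at step $k$, so the method applied to $F$ generates the points and lines just constructed. Since $z_k\to x^*$ and $x_k\in\Pi_k$, (3.3) gives $|x_k-x^*|\ge a_k$. Finally, Lemma 1 applied to $b_k=\log(1/a_k)$ gives $a_k\ge(c\delta)^{T_k}$, and this proves the theorem.

Any sequence of points can be joined by lines. Theorem 1, with $m=n$, therefore also limits the order per evaluation of every deterministic algorithm that samples $F$ and $f$ at points of its own choosing.

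**4. An Optimal Algorithm.** With $s_k=x_{k+1}-x_k$ and the subscript $k$ suppressed on the right, Broyden's family may be written

$$H_{k+1}=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty}+\psi\,(y^THy)\,vv^T,\qquad v=\frac{s}{s^Ty}-\frac{Hy}{y^THy}. \tag{4.1}$$

Here $\psi_k=\beta_ks_k^Ty_k$ in the notation of [4]. The value $\psi_k=0$ gives DFP and $\psi_k=1$ gives BFGS.

The obstacle to (1.2) is that a step may be accidentally too successful, so that the next direction is poorly determined. The algorithm below prevents this by missing the predicted minimiser by a prescribed amount. Safeguarding the independence of the steps is an old device in secant methods (see e.g. [1]), and the use of approximate conjugacy in the proof goes back to [12] and [13].

*Algorithm 1.* Let $H_0=I$ and $\rho_0=|f_0|$, and let $\Lambda$ be a large constant. Define

$$\varepsilon_j=\eta\ \ (j<0),\qquad \varepsilon_j=\rho_{j+n-m}^\alpha\ \ (j\ge0),\qquad \theta_k=\Lambda\varepsilon_{k-n+1},\qquad \rho_{k+1}=\theta_k\rho_k .$$

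At step $k$ choose a unit vector $w_k$ orthogonal to $f_k$ and to $y_j$ for $\max(0,k-n+2)\le j<k$. Put

$$p_k=-H_kf_k+\rho_{k+1}w_k ,$$

and choose $t_k$ to minimise $F$ on $L_k$. Apply (4.1) with any $\psi_k\in[0,1]$. For the first kind use $y_k=f_{k+1}-f_k$. For the second kind use $y_k=A(x_{k+1})s_k$, which is a derivative of $f$ along $L_k$.

For the analysis, here and in Section 6, we make an affine change of variables so that $x^*=0$ and $A(x^*)=I$. This preserves (4.1) and the orthogonality conditions on $w_k$, and changes norms by factors $1+O(\eta)$. In these variables $f(x)=x+O(|x|^{1+\alpha})$. We write

$$E_k=H_k-I,\qquad u_k=p_k/|p_k|,\qquad P_k=I-u_ku_k^T .$$

LEMMA 3. *Suppose that $H_k$ is positive definite, that it and its inverse are bounded, and that $|f_k|$ is small. Let $p_k=-H_kf_k+d$ with $d^Tf_k=0$, and let the search be exact. Then*

$$f_{k+1}=P_k(d-E_kf_k)+O(|f_k|^{1+\alpha}). \tag{4.2}$$

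*If also $|y_k-s_k|=O(\varepsilon|s_k|)$, with $\varepsilon$ small, and $0\le\psi_k\le1$, then*

$$E_{k+1}=P_kE_kP_k-(1-\psi_k)\frac{P_kE_ku_ku_k^TE_kP_k}{u_k^TH_ku_k}+O(\varepsilon). \tag{4.3}$$

*The implied constants depend only on the bounds assumed.*

*Proof.* Since $F$ is convex and decreases, $|x_{k+1}|=O(|f_k|)$. Hence $f_{k+1}-f_k=s_k+O(|f_k|^{1+\alpha})$. Multiply by $P_k$, and use $P_kf_{k+1}=f_{k+1}$ and $P_kf_k=P_k(f_k+p_k)$. This gives (4.2).

The right-hand side of (4.1) is unchanged when $s$ and $y$ are scaled together, and it is smooth in $y$ near $y=s$. Putting $s=y=u_k$ in it gives (4.3).

THEOREM 2. *There are $\Lambda$ and $\eta$, depending only on $n$, with the following property. If $\delta^\alpha\le\eta$ and $F\in\mathcal F(\delta)$, then Algorithm 1, of either kind, gives*

$$|x_k-x^*|\le(C\delta)^{T_k},\qquad k=0,1,2,\dots.$$

*Proof.* In this proof $C$ denotes absolute constants. We choose successively a large absolute constant $D$, then $B=\sqrt{2n}\,D^n$, then $\Lambda$ large compared with $nB$, and finally $\eta\le\Lambda^{-2}$. The sequences $\varepsilon_k$ and $\theta_k$ are then nonincreasing, $\theta_k\le1/\Lambda$, and $\rho_k^\alpha\le\varepsilon_{k-1}$.

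We prove by induction that

$$\rho_k/2\le|f_k|\le2\rho_k, \tag{4.4a}$$

$$\|E_k\|\le B\varepsilon_{k-n},\qquad\text{and }\ \|E_k\|\le D^k\eta\ \text{ if }k<n, \tag{4.4b}$$

and that, for $\max(0,k-n+1)\le j<k$,

$$|E_ku_j|\le D^{k-j}\varepsilon_j,\qquad |f_k^Tu_j|\le D^{k-j}\rho_{k-1}\varepsilon_j . \tag{4.4c}$$

These hold for $k=0$. Assume them up to $k$, and let $j$ lie in the range of (4.4c). Note that $\|E_k\|\le(B/\Lambda)\theta_{k-1}$ and $|p_k|\ge\rho_k/4$.

If $j\ge k-n+2$, then $w_k^Ty_j=0$ gives $|w_k^Tu_j|\le C\varepsilon_j$. If $j=k-n+1$, then $\theta_k=\Lambda\varepsilon_j\le\varepsilon_j/\theta_{k-1}$. In either case $\rho_{k+1}|w_k^Tu_j|\le C\rho_{k-1}\varepsilon_j$. Since $p_k=-f_k-E_kf_k+\rho_{k+1}w_k$, it follows from (4.4c) that

$$|u_k^Tu_j|\le CD^{k-j}\varepsilon_j/\theta_{k-1}\le CD^n/\Lambda\le1/(2n). \tag{4.5}$$

Consequently

$$|E_kP_ku_j|\le|E_ku_j|+|u_k^Tu_j|\,\|E_k\|\le2D^{k-j}\varepsilon_j . \tag{4.6}$$

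By (4.5), at this and earlier steps, any $n$ consecutive directions up to $u_k$ have a Gram matrix whose eigenvalues are at least $1/2$. So if $k\ge n-1$, every vector $v$ satisfies

$$|v|\le\sqrt{2n}\max_{k-n+1\le i\le k}|v^Tu_i| . \tag{4.7}$$

We claim that $|P_kE_kf_k|\le CB\varepsilon_{k-n+1}\rho_k$. For $k\ge n-1$ this follows from (4.6), (4.7) and the symmetry of $E_k$. For $k<n-1$ it follows from (4.4b). Also $w_k^Tf_k=0$ gives

$$|w_k^Tu_k|\le C(\|E_k\|+\theta_k)\le C\theta_{k-1}.$$

Now (4.2) reads

$$f_{k+1}=\rho_{k+1}P_kw_k-P_kE_kf_k+O(\rho_k\varepsilon_{k-1}). \tag{4.8}$$

The first term has norm close to $\rho_{k+1}$, and the others are at most $C(B/\Lambda)\rho_{k+1}$. This proves (4.4a) for $k+1$. It also shows that $|y_k-s_k|\le C\varepsilon_k|s_k|$ for both kinds of method.

Next let $j\ge k-n+2$ and multiply (4.8) by $u_j^T$. By (4.5) and (4.6),

$$|f_{k+1}^Tu_j|\le\rho_{k+1}\big(|w_k^Tu_j|+|u_k^Tu_j|\,|w_k^Tu_k|\big)+CD^{k-j}\rho_k\varepsilon_j\le CD^{k-j}\rho_k\varepsilon_j .$$

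Moreover $f_{k+1}^Tu_k=0$. From (4.3) and (4.6), for every $j$ in the range of (4.4c),

$$|E_{k+1}u_j|\le2|E_kP_ku_j|+C\varepsilon_k\le CD^{k-j}\varepsilon_j,\qquad |E_{k+1}u_k|\le C\varepsilon_k . \tag{4.9}$$

If $D\ge C$, this proves (4.4c) for $k+1$. Then (4.4b) follows from (4.7) and (4.9) when $k+1\ge n$, and from $\|E_{k+1}\|\le2\|E_k\|+C\eta$ otherwise. The induction is complete.

Finally, $\rho_k\le\delta$ for $k<n$, and $\rho_k=\Lambda\rho_{k-1}\rho_{k-m}^\alpha$ for $k\ge n$. Thus $\Lambda^{1/\alpha}\rho_k\le(\Lambda^{1/\alpha}\delta)^{T_k}$, and the theorem follows from (4.4a).

Theorems 1 and 2 show that, for $\delta^\alpha\le\eta$, the least error that can be guaranteed on $\mathcal F(\delta)$ after $k$ steps lies between $(c\delta)^{T_k}$ and $(C\delta)^{T_k}$. The order does not in fact depend on having a good starting point or a good initial matrix.

COROLLARY. *For each kind there is a single method that has R-order at least $\omega$, from every starting point, on every $F$ whose Hessian is Hölder continuous with exponent $\alpha$ and has its eigenvalues between two positive constants. No method of that kind has a higher order on all such functions.*

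*Proof.* Proceed in stages $N=1,2,\dots$. At stage $N$ return to the best point found so far, and take $N$ steepest descent steps with exact searches. Estimate the Hessian there by symmetrised differences of $f$ with spacing $1/N$. Move the origin to this point, change variables so that the estimate becomes $I$, and replace $F(x)$ by $N^2F(x/N)$. Then run Algorithm 1. Abandon the stage if the estimate is not positive definite, if $\rho_0^\alpha>\eta$, if a step is undefined, or if ever $|f_k|>3\rho_k$.

A stage that is never abandoned has order at least $\omega$. Steepest descent converges linearly, so as $N\to\infty$ the rescaled function has $\rho_0\to0$, $A(x^*)\to I$, and Hölder constant tending to zero. The proof of Theorem 2 uses the first condition in (2.1) only at $x^*$, together with convexity and $|x_0-x^*|=O(\rho_0)$. Hence no stage with $N$ large is abandoned. The last assertion follows from Theorem 1.

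For the first kind, the proof of Theorem 2 tolerates an error $O(\rho_k^{1+\alpha})$ in $f_{k+1}^Tu_k$, with a change in the constants. One quadratic interpolation, using $F(x_k)$, $f_k^Tp_k$ and $F(x_k+p_k)$, achieves this. Thus one gradient and two function values per step give the same order as the best possible use of unlimited function values along the lines.

**5. Random Functions.** The function in Theorem 1 depends on the method. We now replace it by a random function that does not.

Let $Q$ be the space of polynomials of degree at most two in $n$ variables, with the Euclidean norm on the coefficients. Let $\chi$ be smooth, equal to one for $|\xi|\le\sqrt n$, and supported in $|\xi|<2\sqrt n$. With $\lambda_i=\delta2^{-i}$ put

$$F(x)=\tfrac12\big|x-\tfrac12\delta e\big|^2+\kappa\delta^2q_*(x/\delta)+\kappa\sum_{i\ge1}\sum_{\mu\in\mathbf Z^n}i^{-2}\lambda_i^{2+\alpha}\,(\chi q_{i\mu})(x/\lambda_i-\mu), \tag{5.1}$$

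where $q_*$ and the $q_{i\mu}$ are independent and uniformly distributed in the unit ball of $Q$. The terms with a given $i$ will be called *level* $i$.

At any point only a bounded number of terms of each level are nonzero. Hence, if $\kappa$ is a sufficiently small constant, every such $F$ lies in $\mathcal F(\delta)$ and has $|x^*-\frac12\delta e|\le\delta/4$.

From now on methods are assumed measurable. They may use random numbers independent of $F$; we condition on these. Define

$$X_k=|\ell_k(x^*)|,\qquad a_k=\min_{j\le k}X_j ,$$

and, as before, put $R_k=1$ for $k<n-1$ and $R_k=a_{k+1-m}$ otherwise. Then $|x_k-x^*|\ge X_k$ and $\delta/4\le a_0\le\delta$.

LEMMA 4. *For any method, any $k$ and any $\gamma>0$, with probability at least $1-C\gamma$,*

$$X_{k+1}\ge\gamma\,a_kR_k^\alpha\,(1+\log1/R_k)^{-4}. \tag{5.2}$$

*Proof.* We may suppose that $\gamma\le1/4$. Let $k\ge n-1$, fix $i\ge1$, and write $\lambda=\lambda_i$. We show that the event

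$$4\sqrt n\,\lambda\le R_k,\qquad X_{k+1}<\gamma i^{-4}\lambda^\alpha\min(X_k,\lambda) \tag{5.3}$$

has probability at most $C\gamma i^{-2}$. This suffices. For if (5.3) fails for every $i$ and $R_k>0$, take the least $i$ with $4\sqrt n\,\lambda_i\le R_k$. Then $\lambda_i\ge cR_k\ge ca_k$ and $i\le C(1+\log1/R_k)$, which gives (5.2) with $c\gamma$ in place of $\gamma$. If $R_k=0$ there is nothing to prove.

Fix all the levels other than $i$, and let $z$ minimise $F$ with level $i$ omitted. Whatever the coefficients of level $i$ may be, $|x^*-z|\le C\kappa\lambda\le\lambda/4$. Let $\mu$ be a lattice point nearest to $z/\lambda$, and fix all the polynomials except $q=q_{i\mu}$. The corresponding cut-off equals one near $x^*$, and its support lies within $3\sqrt n\,\lambda$ of $x^*$. So on the event (5.3) this support misses $\Pi_0,\dots,\Pi_{k+1-m}$. Whether it misses them is determined by the record at step $k$, and we consider only records for which it does.

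Let $\hat q\in Q$ be the polynomial $\lambda^{-2}(\ell_k\ell_{k+1})(\lambda\xi+\lambda\mu)$ divided by its norm $N$. Then $\hat q$ is determined by the record, and

$$c\le N\le C\big(1+|\ell_k(\lambda\mu)|/\lambda\big)\big(1+|\ell_{k+1}(\lambda\mu)|/\lambda\big).$$

Replacing $q$ by $q+t\hat q$ adds to $F$ the cut-off multiplied by $t\tau\ell_k\ell_{k+1}$, where $\tau=\kappa i^{-2}\lambda^\alpha/N$. By Lemma 2 the record is unchanged.

Let $t$ range over the interval $J$, of length at most 2, on which $q+t\hat q$ lies in the unit ball. Put $X=\ell_k(x^*)$ and $Y=\ell_{k+1}(x^*)$. Differentiating $f(x^*)=0$ gives

$$dx^*/dt=-\tau W(X\nu_{k+1}+Y\nu_k),\qquad W=A(x^*)^{-1}.$$

Since $W$ is symmetric, the mixed terms cancel in the derivative of $Y/X$, and

$$\frac{d}{dt}\frac YX=-\tau\Big(\nu_{k+1}^TW\nu_{k+1}-\nu_k^TW\nu_k\,(Y/X)^2\Big). \tag{5.4}$$

Suppose that (5.3) holds for some $t\in J$. There $|Y/X|<1/4$. The pair $(X,Y)$ satisfies a homogeneous linear equation and so never vanishes, and $\tau\le C\kappa$ is small. Hence (5.4) shows that $|Y/X|\le1/2$ throughout $J$. It follows that the derivative (5.4) is at most $-\tau/2$ throughout $J$.

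Wherever (5.3) holds we have $|Y|\le\lambda$, so that $N\le C(1+|X|/\lambda)$, and therefore

$$|Y/X|\le\gamma i^{-4}\lambda^\alpha\min(1,\lambda/|X|)\le C\gamma i^{-2}\tau .$$

Thus the values of $t$ satisfying (5.3) lie in an interval of length at most $C\gamma i^{-2}$.

It remains to convert length into probability. The uniform distribution of $q$ is at most $C$ times the standard normal distribution on $Q$. We may therefore take $q$ to be normal, count (5.3) only when $q$ is in the unit ball, and extend the method arbitrarily to other records.

The record is formed by finitely many observations. Each reveals the orthogonal projection of $q$ on a subspace determined by the earlier ones. Given the record, $q$ is therefore standard normal in the directions that leave the record unchanged, and $\hat q$ is one of these. Its component along $\hat q$ is independent of the remaining components and has a bounded density. This proves the bound for (5.3).

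For $k<n-1$ apply the same argument to $q_*$, with no cut-off, $\lambda=\delta$, $\mu=0$ and $\tau=\kappa/N$. The event to be considered is $X_{k+1}<\gamma\min(X_k,\delta)$. This completes the proof.

THEOREM 3. *Let $0<\zeta\le1$, let $\delta$ be sufficiently small in terms of $n,\alpha,\zeta$, and let $F$ be given by (5.1). For every method of either kind, with probability at least $1-C\delta^\zeta$,*

$$|x_k-x^*|\ge\delta^{(1+C\zeta)T_k}\qquad\text{for all }k.$$

*Proof.* Apply Lemma 4 with $\gamma=\delta^\zeta2^{-k}$. With the stated probability (5.2) holds for every $k$. Its right-hand side is at most $a_k$, so it is also a lower bound for $a_{k+1}$.

With $b_k=\log(1/a_k)$, this gives first the crude estimate $b_k\le C^{k+1}\log(1/\delta)$. Inserting this estimate in the logarithmic factor of (5.2) gives, for small $\delta$,

$$X_{k+1}\ge a_{k+1}\ge\delta^{2\zeta(k+1)}a_kR_k^\alpha\qquad\text{for all }k. \tag{5.5}$$

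Lemma 1 now yields

$$X_k\ge a_k\ge\delta^{(1+C\zeta)T_k}, \tag{5.6}$$

proving the theorem.

**6. The Unmodified Algorithm.** Inequality (5.5) says that on a random function no step is accidentally too successful. This is what the deflection in Algorithm 1 was designed to ensure, and we now show that the deflection may then be omitted. In this section $m=n$, and constants may also depend on $H_0$.

*Algorithm 2* (Broyden [4]). Take $p_k=-H_kf_k$, choose $t_k$ to minimise $F$ on $L_k$, and apply (4.1) with $y_k=f_{k+1}-f_k$ and any $\psi_k\ge0$.

THEOREM 4. *Let $H_0$ be a fixed symmetric positive definite matrix, and let $F$ be given by (5.1). If $\zeta>0$ is sufficiently small, and then $\delta$ is sufficiently small, Algorithm 2 gives, with probability at least $1-C\delta^\zeta$,*

$$\delta^{(1+C\zeta)T_k}\le|x_k-x^*|\le\delta^{(1-C\zeta)T_k}\qquad\text{for all }k.$$

*In that event its R-order is exactly $\omega$.*

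*Proof.* The matrices $H_k$ are positive definite for all $\psi_k\ge0$ [4, Theorem 8]. Dixon's theorem [7] then states that, with exact searches, the iterates do not depend on the $\psi_k$. So we take $\psi_k=1$.

We work on the event (5.5), in the variables of Section 4, and take $\delta$ so small that fixed constants are less than $\delta^{-\zeta}$. Now put

$$r_k=|f_k|,\qquad \theta_k=r_{k+1}/r_k,\qquad \varepsilon_k=r_k^\alpha,\qquad e_k=\|E_k\| .$$

By (5.6), $r_k\ge\delta^{(1+C\zeta)T_k}$, so only the upper bound is needed. Since $F$ decreases, $r_k\le Cr_j$ for $j\le k$.

By (4.3), $H_{k+1}=P_kH_kP_k+u_ku_k^T+O(\varepsilon_k)$. Thus $H_k$ and $H_k^{-1}$ are bounded for $k\le n$. For $k\ge n$ the inductions below show that $e_k$ is small, so Lemma 3 applies at every step.

(a) *Recurrences.* For $0<k-j\le n$ define

$$M_{kj}=|E_ku_j|,\qquad S_{kj}=M_{kj}+|f_k^Tu_j|/r_{k-1},\qquad c_{kj}=|u_k^Tu_j| .$$

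Then $S_{j+1,j}\le C\varepsilon_j$. Since $p_k=-f_k-E_kf_k$, we have

$$c_{kj}\le CS_{kj}/\theta_{k-1}. \tag{6.1}$$

From $P_kH_kf_k=0$ we get $(u_k^Tf_k)P_kE_ku_k=-P_kH_kP_kf_k$. Now $|u_k^Tf_k|\ge cr_k$, and $P_kf_k=f_{k+1}+O(r_k\varepsilon_k)$, so $|P_kE_ku_k|\le C(\theta_k+\varepsilon_k)$. Hence (4.2) and (4.3) give

$$M_{k+1,j}\le M_{kj}+Cc_{kj}\theta_k+C\varepsilon_k,\qquad |f_{k+1}^Tu_j|/r_k\le M_{kj}+c_{kj}e_k+C\varepsilon_k ,$$

and also $\theta_k\le C(e_k+\varepsilon_k)$. Put $K_k=1+(e_k+\varepsilon_k)/\theta_{k-1}$. Iterating these inequalities and using (6.1), we obtain

$$S_{kj}\le C\varepsilon_j\prod_{j<i<k}K_i, \tag{6.2}$$

$$M_{k+1,j}\le C\varepsilon_j+C\sum_{j<i\le k}S_{ij}\,\theta_i/\theta_{i-1}. \tag{6.3}$$

For $k\ge n-1$ let $\Gamma_k$ be the norm of the inverse of the matrix $[u_{k-n+1},\dots,u_k]$. Then, with maxima over $k-n+1\le j\le k$,

$$e_{k+1}\le C\Gamma_k\max M_{k+1,j},\qquad \theta_k\le C\Gamma_k\max S_{k+1,j}. \tag{6.4}$$

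(b) *The first steps.* Put $T_j=0$ for $j<0$, so that $T_k-T_{k-1}=\alpha T_{k-n}$ for all $k\ge1$. We claim that

$$r_k=\delta^{T_k+O(\zeta)},\qquad e_k\le\delta^{\alpha T_{k-n}-O(\zeta)},\qquad k\le3n. \tag{6.5}$$

This is clear for $k<n$. Suppose it is true up to some $k\ge n-1$. Then $K_i\le\delta^{-O(\zeta)}$ for $1\le i\le k$, and (6.2) gives $S_{k+1,j}\le\delta^{\alpha T_j-O(\zeta)}$. By (6.4) it is enough to show that $\Gamma_k\le\delta^{-O(\zeta)}$. For this we bound from below the distance of each column $u_i$ from the span of the preceding columns.

If $i\le n-1$, then (6.1) gives $c_{ij}\le\delta^{\alpha-O(\zeta)}$ for $j<i$, and the distance is at least $1/2$. If $i\ge n$, then $u_i=-x_i/|x_i|+O(e_i+\varepsilon_i)$. The preceding columns are parallel to $\Pi_i$, and $x_i\in\Pi_i$. So by (5.6) the distance is at least

$$cX_i/r_i-\delta^{\alpha-O(\zeta)}\ge\delta^{O(\zeta)} .$$

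The determinant of the matrix is therefore at least $\delta^{O(\zeta)}$ in modulus, and (6.5) follows.

(c) *The remaining steps.* Let $\sigma$ be a small constant depending on $n$ and $\alpha$, and let $\zeta$ be small compared with $\sigma$. Suppose that, for some $k\ge3n$,

$$r_i\le\delta^{(1-\sigma)T_i}\quad(i\le k),\qquad e_i\le\delta^{-\sigma}\varepsilon_{i-n}\quad(n\le i\le k). \tag{6.6}$$

By (b) this holds for $k=3n$. We prove it for $k+1$.

Let $2n\le i\le k$ and $i-n<l\le i$. Then $\theta_{l-1}=\delta^{\alpha T_{l-n}+O(\sigma T_i)}$ and $K_l\le\delta^{-O(\sigma T_i)}$. On the other hand

$$T_{i-n+1}-T_{i-n}=\alpha T_{i-2n+1}\ge cT_i .$$

So if $\sigma$ is small enough, (6.2) gives

$$S_{lj}/\theta_{l-1}\le\delta^{cT_i},\qquad i-n<j<l\le i .$$

This has three consequences.

First, by (6.1) the directions $u_{i-n+1},\dots,u_i$ are nearly orthonormal, so $\Gamma_i\le2$.

Secondly, $f_i$, and hence $x_i$, is nearly orthogonal to $u_{i-n+1},\dots,u_{i-1}$. These vectors span the directions of $\Pi_i$, so $X_i\ge cr_i$.

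Thirdly, (6.2) and (6.4) give $\theta_i\le\delta^{\alpha T_{i-n+1}-O(\sigma T_i)}$, so that $\theta_i/\theta_{i-1}\le\delta^{cT_i}$.

The third fact makes the sum in (6.3) at most $C\varepsilon_j$. Hence $e_{i+1}\le C\varepsilon_{i-n+1}$ for $3n\le i\le k$. Together with (6.5) this gives

$$e_i\le\delta^{-O(\zeta)}\varepsilon_{i-n},\qquad n\le i\le k+1. \tag{6.7}$$

The second fact, with (5.6) and (6.5), gives $X_i\ge\delta^{O(\zeta)}r_i$ for all $i\le k$, and hence $a_i\ge\delta^{O(\zeta)}r_i$. Then (5.5) gives $\theta_{i-1}\ge\delta^{O(\zeta i)}\varepsilon_{i-n}$ for $n\le i\le k$. Combined with (6.7), this improves the bound on $K_i$ to $\delta^{-O(\zeta i)}$. Returning to (6.2) and (6.4), we find that

$$r_{i+1}\le\delta^{-C\zeta i}\,r_i\,r_{i-n+1}^\alpha,\qquad 3n\le i\le k,$$

where $C$ is independent of $k$. Lemma 1, applied to $\log r_i$ with the initial values (6.5), now gives $r_{k+1}\le\delta^{(1-C\zeta)T_{k+1}}$.

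This inequality and (6.7) imply (6.6) for $k+1$ when $C\zeta\le\sigma$. The induction is complete, and since $r_k$ is comparable with $|x_k-x^*|$ the theorem is proved.

Theorems 3 and 4 answer the question of Section 1 for these functions. With probability tending to one as $\delta\to0$, a given method of the first kind improves on Algorithm 2 by at most an arbitrarily small fraction of the number of correct figures, at all iterations simultaneously. This holds whatever use it makes of old information, symmetry or function values. To raise the order a method must obtain other information, and knowledge of the gradient along its lines is worth exactly one variable.

The limits of these results should be noted. Theorem 4 is local and concerns the distribution (5.1); it does not remove the exceptional examples of [14]. The lower bounds use the finite smoothness of the Hessian, and the optimal order for smoother classes is not determined here. For methods that use one gradient per step and no additional function values, Theorem 1 gives an upper bound on the order, but I do not claim that it is attained. Finally, the constants in Algorithm 1 were chosen for the convenience of the proof, and the algorithm has not been tested numerically.
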